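\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cross-Entropy Margin Bound for Low-Rank Features\\ Has a Short Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear classifier trained with the cross-entropy loss can place its decision boundary much closer to the training points than a support vector machine would. Nar, Ocal, Sastry and Ramchandran quantified this effect for points that lie in an affine subspace. Their proof applies the KKT conditions to the limit of gradient descent, and it imports that limit from the implicit bias theorem of Soudry et al. In this work, we prove the same bound in about a page without using either tool. The existence of the limit, which is the difficult part, follows from one telescoping sum. The argument covers every separable dataset, every initialization and every constant step size. It also shows that differential training of a linear classifier finds the direction of largest margin.
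\end{abstract}

\section{Introduction}

Small perturbations of an input can change the prediction of an accurate classifier \citep{szegedy}. For this to happen, the decision boundary must pass close to the data. \citet{nar} identified one way in which training can put it there. Their main theorem concerns a linear classifier trained by gradient descent on the cross-entropy loss. If the data lie in an affine subspace, it bounds the margin of this classifier in terms of the optimal margin, the bias of the classifier, and the distance of the subspace from the origin.

The statement is elementary, but a complete proof along the original lines is long. On separable data the loss has no minimizer, so one must first show that the iterates settle on a direction. Nar et al.\ obtain this from \citet{soudry}, who identify the direction as the solution of a quadratic program. They then form the Lagrangian of that program and use its multipliers to relate the weights to the bias.

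We replace both stages with one observation. Each gradient step is a positive combination of the signed training points. If the iterate is divided by the total weight given to these points so far, it converges to the point of their convex hull that is nearest to the origin, and this can be checked by expanding a square. Since the limit lies in the convex hull, it satisfies every linear relation that the signed points satisfy. The required relation between the weights and the bias is one of these.

\subsection{Our contributions}

\begin{enumerate}
\item We prove Theorem 1 of \citet{nar}, including the convergence of gradient descent on which it rests, without citing any result. The tools are the nearest point of a convex set, the inequality $\xi\le e^\xi$, and the Pythagorean theorem.

\item We do not need the step size to be small. The proof never evaluates the loss, so it does not matter whether the loss decreases.

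\item We obtain their Theorem 2, on differential training, from the same lemma. We also show that their Corollary 1 needs a sign correction, and we prove the corrected version.
\end{enumerate}

\subsection{Related Works}

Convergence in direction was established by \citet{soudry}, who also pointed out that the limit differs from the support vector machine (SVM) solution when a bias is included. They estimate the residual between the iterate and $\log t$ times the maximum-margin vector. Their proof separates the support vectors from the other points, and degenerate datasets require a further recursive construction. This theorem is the starting point of the margin bound of \citet{nar}, and of a variant stated later by \citet{narsastry} that we do not treat here.

The simplest substitutes for it that we know of are the following two. \citet{jdst} show that gradient descent follows the regularization path. Their route uses a descent inequality, the convergence of the loss, the limiting direction of the regularization path, and a perceptron-style comparison that is brief in continuous time but takes more work for the discrete iteration. \citet{jt} interpret gradient descent as mirror descent on a dual problem. Their route uses the convexity and smoothness of a smoothed margin, its conjugate, and Bregman distances. Both restrict the step size. Arbitrary constant step sizes were treated by \citet{wu} under a non-degeneracy assumption on the support vectors. These works prove more than is needed here, such as rates or results for other losses. Our contribution is the proof, and we claim no priority for the convergence statement.

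Several ingredients of our proof come from earlier work. Tracking the squared norm of a residual is the strategy of \citet{soudry}. The minimum-norm point, and the use of accumulated effective step sizes as a measure of time, appear in \citet{jt}. \citet{ramdas} showed that the normalized perceptron, whose iterates are convex combinations of the data, approaches the maximum-margin solution. The telescoping estimate is of the kind used by \citet{blackwell} for approachability and by \citet{novikoff} for the perceptron. The orthogonal decomposition that ends the proof of Theorem~\ref{theo:main} is the one used by \citet{nar}. What we add is the direct estimate (\ref{eq:clock})--(\ref{eq:key}), which makes the telescoping argument apply to the cross-entropy iteration.

\section{Low-Rank Features Limit the Margin for Every Step Size}

Let $\{x_i\}_{i\in I}$ and $\{y_j\}_{j\in J}$ be two finite, nonempty sets of points in $\mathbb R^d$. The \emph{margin} of a hyperplane $\ip{w}{\cdot}+b=0$ is the smallest of the signed distances
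\[
\frac{\ip{w}{x_i}+b}{\|w\|}\quad(i\in I),\qquad -\frac{\ip{w}{y_j}+b}{\|w\|}\quad(j\in J).
\]
The points are \emph{linearly separable} if some hyperplane has a positive margin. For a given normal, the best hyperplane lies midway between the two classes. Hence the optimal margin $\gamma$, which the hard-margin SVM attains, is given by
\begin{equation}\label{eq:gamma}
2\gamma=\max_{\|q\|=1}\ \min_{i\in I,\,j\in J}\ \ip{q}{x_i-y_j}.
\end{equation}

The cross-entropy loss of the classifier $z=(w,b)$ is
\begin{equation}\label{eq:loss}
L(w,b)=\sum_{i\in I}\log\bigl(1+e^{-\ip{w}{x_i}-b}\bigr)+\sum_{j\in J}\log\bigl(1+e^{\ip{w}{y_j}+b}\bigr),
\end{equation}
and gradient descent is the iteration $z_{t+1}=z_t-\eta\nabla L(z_t)$. As in \citet{nar}, the decision boundary produced by training is the one defined by the limiting direction of $z_t$. Part (b) below is their Theorem 1, and part (a) is the fact that makes it meaningful.

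\begin{theo}\label{theo:main}
Let the points be linearly separable, and run gradient descent on (\ref{eq:loss}) from any initial point with any step size $\eta>0$.
\begin{enumerate}
\item[(a)] The direction $z_t/\|z_t\|$ converges, and its limit separates the two classes. In particular, the limit has a positive multiple $(\overline w,B)$ with
\begin{equation}\label{eq:scale}
\min_{i\in I,\,j\in J}\ \ip{\overline w}{x_i-y_j}=2.
\end{equation}
\item[(b)] If orthonormal vectors $\{r_k\}_{k\in K}$ and scalars $\{\Delta_k\}_{k\in K}$ satisfy
\[
\ip{r_k}{x_i}=\ip{r_k}{y_j}=\Delta_k\qquad\forall i\in I,\ \forall j\in J,\ \forall k\in K,
\]
then the margin of the boundary $\ip{\overline w}{\cdot}+B=0$ is at most
\[
\frac{1}{\sqrt{\dfrac1{\gamma^2}+B^2\sum_{k\in K}\Delta_k^2}}.
\]
\end{enumerate}
\end{theo}

The proof, given in Appendix~\ref{app:main}, also identifies the limit. The vector $(\overline w,B)$ is a positive multiple of the point $v$ nearest to the origin in the convex hull of the \emph{signed points} $(x_i,1)$ and $-(y_j,1)$.

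\begin{remark}
The bound can hold with equality. Take the two points $x=(3,1)$ and $y=(1,1)$, with $r=(0,1)$, $\Delta=1$ and $\gamma=1$. Then $v=\frac13(1,-1,-1)$, so $\overline w=(1,-1)$ and $B=-1$. The margin and the bound both equal $1/\sqrt2$.
\end{remark}

A convex hull inherits linear inequalities as well as linear equations, which gives a one-sided version of the theorem.

\begin{corol}\label{cor:onesided}
Let $(\overline w,B)$ be as in Theorem~\ref{theo:main}(a), and let orthonormal vectors $\{r_k\}_{k\in K}$ and scalars $\{\Delta_k\}_{k\in K}$ satisfy $\ip{r_k}{x_i}\ge\Delta_k\ge\ip{r_k}{y_j}$ for all $i,j,k$. Then the margin is at most
\[
\frac1{\sqrt{\sum_{k\in K}\max(B\Delta_k,0)^2}},
\]
where $1/0$ is read as $\infty$.
\end{corol}

\begin{remark}
Corollary 1 of \citet{nar} has $B^2\Delta_k^2$ in place of $\max(B\Delta_k,0)^2$, and in that form it can fail. In dimension one, take $x=3$, $y=1$, $r=1$ and $\Delta=2$. Then $v=\frac15(1,-2)$ and $(\overline w,B)=(1,-2)$. The margin is $1$, whereas $1/|B\Delta|=1/4$. Their Theorem 1 is not affected.
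\end{remark}

\section{The Same Argument Covers Differential Training}

To recover the optimal margin, \citet{nar} apply the loss to the differences between points of opposite classes. For our argument, this only changes the list of vectors whose convex hull is taken. We therefore obtain their Theorem 2, without its restriction on the step size.

\begin{theo}\label{theo:diff}
Let the points be linearly separable, and run gradient descent on
\[
\sum_{i\in I}\sum_{j\in J}\log\bigl(1+e^{-\ip{w}{x_i-y_j}}\bigr)
\]
from any initial point with any step size $\eta>0$. Then $w_t/\|w_t\|$ converges to the unique maximizer in (\ref{eq:gamma}), which is the unit normal of the hard-margin SVM.
\end{theo}

\section{Discussion}

{\bf Why the proof is short.} Comparing $z_t$ with a multiple of $\log t$ requires knowing how much weight each training point receives in the long run. This is where dual variables and degenerate datasets enter the proof of \citet{soudry}. We compare $z_t$ with $s_tv$, where $s_t$ is the total weight that the algorithm has actually assigned. All points then obey the same inequality (\ref{eq:key}), whether or not they are support vectors. The rate at which $s_t$ diverges is never needed.

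\medskip\noindent
{\bf The role of the cross-entropy loss.} The proof of Theorem~\ref{theo:main}(b) uses only the scaling (\ref{eq:scale}) and the fact that $(\overline w,B)$ lies in the span of the signed points. The gradient of any differentiable function of the scores $\ip{w}{x_i}+b$ and $\ip{w}{y_j}+b$ lies in this span. Thus, for gradient descent started at zero on any such loss, the same bound holds at every iterate that separates the data, once that iterate is scaled as in (\ref{eq:scale}). The choice of loss affects the bound only through $B$.

\medskip\noindent
{\bf What is not recovered.} Our estimate gives an error of order $s_t^{-1/2}$ in the direction. This is enough for the theorems above, which concern only the limit. It does not give the sharper rates of \citet{soudry}, \citet{jt} or \citet{wu}.

\appendix

\section{Proof of Theorem 1 and Corollary 1}\label{app:main}

Given vectors $a_1,\dots,a_N$ in a Euclidean space, let $v$ be the point of their convex hull that is nearest to the origin. The function $\lambda\mapsto\|v+\lambda(a_n-v)\|^2$ on $[0,1]$ is smallest at $\lambda=0$, so
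\begin{equation}\label{eq:near}
\ip{v}{a_n-v}\ge0,\quad\text{that is,}\quad\ip{v}{a_n}\ge\|v\|^2\qquad\forall n.
\end{equation}
Gradient descent on $\sum_n\log(1+e^{-\ip{z}{a_n}})$ is the iteration
\begin{equation}\label{eq:gd}
z_{t+1}=z_t+\eta\sum_{n=1}^Np_{t,n}\,a_n,\qquad p_{t,n}=\frac1{1+e^{\ip{z_t}{a_n}}}.
\end{equation}
Let $h_t=\eta\sum_np_{t,n}\in(0,\eta N]$ be the weight assigned at step $t$, and let $s_t=h_0+\dots+h_{t-1}$, with $s_0=0$.

\begin{lemma}\label{lem:limit}
For every $z_0$ and every $\eta>0$, we have $s_t\to\infty$ and $z_t/s_t\to v$.
\end{lemma}

\begin{proof}
If $s_t$ were bounded, then $z_t$ would be bounded by (\ref{eq:gd}). The weights $h_t$ would then stay above a positive constant, a contradiction. Hence $s_t\to\infty$.

Let $c_t=\ip{z_t}{v}$, which is nondecreasing by (\ref{eq:near}) and (\ref{eq:gd}). Since $v$ is a convex combination of the $a_n$, some $n$ has $\ip{z_t}{a_n}\le c_t$. Keeping only this term of $h_t$ gives
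\begin{equation}\label{eq:clock}
h_t\ \ge\ \frac{\eta}{1+e^{c_t}}\ =\ \frac{\eta e^{-c_t}}{1+e^{-c_t}}\ \ge\ \frac{\eta e^{-c_t}}{1+e^{-c_0}}.
\end{equation}

The residual $\rho_t=z_t-s_tv$ satisfies $\rho_{t+1}=\rho_t+\eta\sum_np_{t,n}(a_n-v)$. By (\ref{eq:near}) and the inequality $\xi\le e^\xi$, for every $n$,
\begin{equation}\label{eq:key}
p_{t,n}\ip{\rho_t}{a_n-v}\ \le\ p_{t,n}\ip{z_t}{a_n-v}\ \le\ \frac{e^{\ip{z_t}{a_n}-c_t}}{1+e^{\ip{z_t}{a_n}}}\ \le\ e^{-c_t}.
\end{equation}
Let $D=\max_n\|a_n-v\|$, so that $\|\rho_{t+1}-\rho_t\|\le Dh_t$. We expand the square using (\ref{eq:key}), and then apply (\ref{eq:clock}) and $h_t\le\eta N$:
\[
\|\rho_{t+1}\|^2-\|\rho_t\|^2\ \le\ 2N\eta e^{-c_t}+D^2h_t^2\ \le\ Ch_t,
\qquad C=2N(1+e^{-c_0})+\eta ND^2.
\]
Summing over the steps gives $\|z_t-s_tv\|^2\le\|z_0\|^2+Cs_t$. Dividing by $s_t^2$ proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem 1.}
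(a) Let the $a_n$ be the signed points $(x_i,1)$ and $-(y_j,1)$, so that gradient descent on (\ref{eq:loss}) is exactly (\ref{eq:gd}). By separability, some vector has a positive inner product with every $a_n$, and hence with $v$. Thus $v\ne0$, and Lemma~\ref{lem:limit} gives $z_t/\|z_t\|\to v/\|v\|$. By (\ref{eq:near}), $\ip{v}{a_n}>0$ for every $n$, so the limit separates the classes.

(b) Every signed point is orthogonal to $(r_k,-\Delta_k)$. The same is then true of $v$ and of its multiple $(\overline w,B)$, which means that
\[
\ip{\overline w}{r_k}=B\Delta_k\qquad\forall k\in K.
\]
Consequently, $u=\overline w-\sum_kB\Delta_kr_k$ is orthogonal to every $r_k$. The differences $x_i-y_j$ are also orthogonal to every $r_k$, so $\ip{u}{x_i-y_j}=\ip{\overline w}{x_i-y_j}\ge2$ for all $i,j$. Taking $q=u/\|u\|$ in (\ref{eq:gamma}) gives $\|u\|\ge1/\gamma$, and therefore
\[
\|\overline w\|^2=\|u\|^2+B^2\sum_{k\in K}\Delta_k^2\ \ge\ \frac1{\gamma^2}+B^2\sum_{k\in K}\Delta_k^2.
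\]
For a pair $(x_i,y_j)$ that attains the minimum in (\ref{eq:scale}), the two signed distances to the boundary add up to $2/\|\overline w\|$. The margin is thus at most $1/\|\overline w\|$, and the bound follows. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Corollary 1.}
Every signed point now has a nonnegative inner product with $(r_k,-\Delta_k)$, and so does $v$. Hence $\ip{\overline w}{r_k}\ge B\Delta_k$. By orthonormality,
\[
\|\overline w\|^2\ \ge\ \sum_{k\in K}\ip{\overline w}{r_k}^2\ \ge\ \sum_{k\in K}\max(B\Delta_k,0)^2.
\]
As before, the margin is at most $1/\|\overline w\|$. \hfill$\blacksquare$

\section{Proof of Theorem 2}

Let the $a_n$ be the differences $x_i-y_j$. The normal of a separating hyperplane has a positive inner product with all of them, so $v\neq0$, and Lemma~\ref{lem:limit} gives $w_t/\|w_t\|\to v/\|v\|$. Since $v$ is a convex combination of the $a_n$, every unit vector $q$ satisfies
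\[
\min_n\ \ip{q}{a_n}\ \le\ \ip{q}{v}\ \le\ \|v\|.
\]
The second inequality is strict unless $q=v/\|v\|$. For this $q$, both are equalities by (\ref{eq:near}). Hence $v/\|v\|$ is the unique maximizer in (\ref{eq:gamma}). \hfill$\blacksquare$

\end{document}
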